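# A Short Proof of the Tractability of XAI Queries on Compiled Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Audemard, Koriche, and Marquis (2020) gave conditions on a propositional language under which fourteen explanation and verification queries about a classifier are tractable. We give a shorter proof of their whole table of results. Twelve of the queries reduce to two numbers attached to a term: how many instances satisfy it, and the least cost of such an instance. Two of these twelve have one more step, given below, and the tests of monotonicity and irrelevance are treated together by a single equivalence. For the distance between two classes, which had the longest proof, we show that the stated conditions already imply P = NP. We also compute this distance directly on structured DNNF circuits, which covers the intended application.

## 1 Introduction

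Once a classifier has been compiled into a propositional language $\mathcal L$, questions about its behaviour can be answered with the operations that $\mathcal L$ supports. Audemard, Koriche, and Marquis (2020), hereafter AKM, carried this out for fourteen queries of explainable AI (XAI). Their main result is their Table 2, which collects their Propositions 1–10.

We keep their setting. A classifier $\boldsymbol C$ maps each *instance*, that is, each assignment to the Boolean features $X=\{x_1,\dots,x_n\}$, to an assignment to the Boolean labels $Y=\{y_1,\dots,y_m\}$. An instance may belong to any number of classes. The input consists of $X$, $Y$, a set $Z$ of intermediate variables, and a representation $\Sigma\in\mathcal L$ over $V=X\cup Y\cup Z$ such that:

> **(U)** Each instance $\boldsymbol x$ extends to exactly one model of $\Sigma$ over $V$, and this model gives $Y$ the values $\boldsymbol C(\boldsymbol x)$.

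A query is *tractable* if it can be answered in polynomial time or, for an enumeration query, with polynomial delay. The conditions below are defined in Section 2 and the queries in Section 4.

**Theorem 1** (AKM, with some conditions relaxed). *Each query of Table 1 is tractable when $\mathcal L$ satisfies **CD** and the conditions of the middle column. In fact, **CD** and the conditions of the right column suffice.*

| Queries | Conditions of AKM | Conditions used here |
|---|---|---|
| CIN, CAM, MFR, MCJ | **CT** | **CT** |
| IMA | **CO** | **CO** |
| EIN, EAM | **ME** | **CO** |
| DPI | **FO**, **IM** | **CO** |
| EMC, ECO, MCP | **OPT**, **ME** | **OPT**, **ME** |
| IIR | **FO**, **EQ** | **FO**, **EQ** |
| IMO | **FO**, **SE** | **FO**, **EQ** |
| MCH | **∧BC**, **∧DC**, **OPT**, **ME** | **∧BC**, **∧DC**, **CO** |

*Table 1: Sufficient conditions, in addition to **CD**.*

AKM proceed query by query, usually building a representation of the answers and extracting the answers from it. We instead evaluate two numerical functions of a term. This brings the following savings.

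- One optimization argument replaces four.
- One search serves all enumeration queries. It branches on the features, so no enumerated model has to be projected.
- DPI needs neither forgetting nor implicant tests, and IIR and IMO become one test.
- MCH needs no copy of $\Sigma$, no encoding of distances, and no optimization.

We know of no other proof of the whole table. The closest later work is by Huang et al. (2021; 2022), who relaxed the conditions for DPI, and we use their idea for that query. Audemard et al. (2021) applied nine of the rows to decision trees. Arenas et al. (2026) also build explanation queries from a few primitives, in order to design a query language.

Section 2 recalls the definitions, Section 3 proves two lemmas, and Section 4 derives the theorem. Section 5, which the theorem does not need, treats DNNF circuits. Section 6 concludes.

## 2 Formal Preliminaries

**Propositional Languages.** We write $Var(\Phi)$ for the variables of a representation $\Phi$, and $\|\Phi\|$ for its number of models over $Var(\Phi)$. A *term* is a conjunction of literals, the empty term being $\top$. For a consistent term $\gamma$, the *conditioning* $\Phi\mid\gamma$ substitutes in $\Phi$ the values fixed by $\gamma$. *Forgetting* a variable $x$ gives $\exists x.\Phi\equiv(\Phi\mid\neg x)\vee(\Phi\mid x)$, and this extends to sets of variables by iteration.

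The Hamming distance to an instance $\boldsymbol a$ is the linear function
$$d_{\boldsymbol a}(\boldsymbol x)=\sum_{i:\,a_i=0}x_i+\sum_{i:\,a_i=1}(1-x_i).$$
Constant terms are allowed in linear functions, since they do not affect minimizers.

**Knowledge Compilation Map.** Each property below says that a task on representations from $\mathcal L$ has a polynomial-time algorithm (Darwiche and Marquis 2002; AKM).

- *Queries.* Decide consistency (**CO**), entailment by a term (**IM**), entailment between two representations (**SE**), or equivalence (**EQ**). Compute $\|\Phi\|$ (**CT**).
- *Transformations.* Represent in $\mathcal L$ a conditioning (**CD**), the forgetting of a set of variables (**FO**), the models of $\Phi$ minimizing a linear function on $Var(\Phi)$ (**OPT**), the conjunction of two representations (**∧BC**), or the conjunction of any number of pairwise variable-disjoint representations (**∧DC**).

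The property **ME** says that the models can be enumerated with polynomial delay. As usual, this also bounds the time to the first output or to termination.

The middle column of Table 1 implies the right one. **ME** gives **CO** by waiting for a first model. **FO** and **IM** give **CO** by testing $\top\models\exists Var(\Phi).\Phi$. Two uses of **SE** give **EQ**. So it is enough to prove the theorem for the right column.

For MCH only, we adopt a convention used by AKM in proving their Proposition 6: a formula on at most three variables can be translated in constant time into a representation from $\mathcal L$ on those variables.

## 3 Evaluating Terms

The *cell* $S(\gamma)$ of a term $\gamma$ over $X\cup Y$ is the set of instances $\boldsymbol x$ such that $(\boldsymbol x,\boldsymbol C(\boldsymbol x))$ satisfies $\gamma$. By (U), restriction to $X$ is a bijection from the models of $\Sigma\wedge\gamma$ over $V$ onto $S(\gamma)$. For a linear function $f$ of the features, put
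$$N(\gamma)=|S(\gamma)|,\qquad M_f(\gamma)=\min_{\boldsymbol x\in S(\gamma)}f(\boldsymbol x),$$
where $\min\varnothing=+\infty$. For $f=0$, the value $M_0(\gamma)$ just tells whether the cell is empty.

**Example 1.** Let $\Sigma$ define $y_1$ as $x_1\vee(x_2\wedge x_3)$, and let $f=x_1+x_2+x_3$. Then $N(y_1)=5$ and $M_f(y_1)=1$. The cell $S(y_1\wedge\neg x_1)$ is $\{011\}$, so $M_f(y_1\wedge\neg x_1)=2$.

**Lemma 1.** *Let $\mathcal L$ satisfy **CD**. In polynomial time, one can compute (a) $N(\gamma)$ under **CT**; (b) $M_0(\gamma)$ under **CO**; (c) $M_f(\gamma)$ under **OPT** and **ME**.*

*Proof.* An inconsistent term has an empty cell. Otherwise, compute $\Phi\equiv\Sigma\mid\gamma$ in $\mathcal L$.

(a) A fraction $2^{-|Var(\gamma)|}$ of the interpretations over $V$ satisfy $\gamma$, and a fraction $2^{-|Var(\Phi)|}\|\Phi\|$ of these satisfy $\Sigma$. Multiplying the two fractions by $2^{|V|}$ gives $N(\gamma)$.

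(b) The cell is empty exactly when $\Phi$ is inconsistent.

(c) Substitute in $f$ the values fixed by $\gamma$. Then $M_f(\gamma)$ is the minimum of the resulting function over the models of $\Phi$. Apply **OPT** to the part of this function on $Var(\Phi)$, and take one model of the result by **ME**, returning $+\infty$ if there is none. Giving each unassigned feature its cheaper value yields a minimizer. □

**Lemma 2.** *If $M_f$ is computable in polynomial time on all terms, then the minimizers of $f$ in $S(\gamma)$ can be enumerated with polynomial delay.*

*Proof.* Stop if $M_f(\gamma)=+\infty$. Otherwise, assign $x_1,\dots,x_n$ by depth-first search, entering a partial assignment $t$ only if $M_f(\gamma\wedge t)=M_f(\gamma)$. This equality says that $t$ extends to a minimizer. So the search has no dead end, and its leaves are the minimizers, each reached once. Each delay costs $O(n)$ evaluations. □

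This is the folklore *flashlight search* (see Mary and Strozecki 2019). With $f=0$, it lists the whole cell. That case is the usual argument that **CD** and **CO** imply **ME**, so the change of conditions for EIN and EAM in Table 1 is not a strengthening.

## 4 XAI Queries

### 4.1 Verification Queries

**Inspecting a cell (CIN, CAM, MFR, MCJ, IMA, EIN, EAM, MCP).** These queries are defined in the middle column of Table 2. There, $\kappa$ is a term over $Y$ (a combination of classes) and $t$ is a term over $X$ (a combination of features). We write $\mu=\bigwedge_k\neg y_k$ for "no class" and $\mu_j=y_j\wedge\bigwedge_{k\ne j}\neg y_k$ for "class $y_j$ only".

| Query | What is asked | Answer |
|---|---|---|
| CIN | number of instances in $y_j$ | $N(y_j)$ |
| CAM | number of instances in no class | $N(\mu)$ |
| | number of instances in several classes | $2^n-N(\mu)-\sum_jN(\mu_j)$ |
| MFR | frequency of $t$ in $\kappa$ | $N(\kappa\wedge t)/N(\kappa)$ |
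| MCJ | size of the intersection of $y_k$ and $y_l$, divided by that of their union | $N(y_k\wedge y_l)/(2^n-N(\neg y_k\wedge\neg y_l))$ |
| IMA | whether no instance of $\kappa$ satisfies $t$ | $S(\kappa\wedge t)=\varnothing$ |
| | whether all instances of $\kappa$ satisfy $t$ | $S(\kappa\wedge\neg\ell)=\varnothing$ for each literal $\ell$ of $t$ |
| EIN | list of the instances in $y_j$ | $S(y_j)$ |
| EAM | list of the instances in no class | $S(\mu)$ |
| | list of those in every class of $Y'\subseteq Y$ | $S(\bigwedge_{y\in Y'}y)$ |
| MCP | largest distance from a prototype $\boldsymbol a$ to an instance of $y_j$ | $-M_{-d_{\boldsymbol a}}(y_j)$ |

*Table 2: Eight queries in terms of cells. A ratio with denominator zero is reported as undefined, as is MCP for an empty class.*

**Proposition 1.** *Let $\mathcal L$ satisfy **CD**. Then CIN, CAM, MFR, and MCJ are tractable under **CT**; IMA, EIN, and EAM under **CO**; and MCP under **OPT** and **ME**.*

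*Proof.* The right column of Table 2 restates the middle one. Evaluate it by Lemma 1, using Lemma 2 with $f=0$ for the lists. □

The entries for counting and for IMA are essentially those of AKM.

**Monotone and irrelevant features (IMO, IIR).** The class $y_j$ is *monotone* in $x_i$ if setting $x_i$ to 1 never takes an instance out of it. It is *anti-monotone* if the same holds for 0. IMO asks to test either property. IIR asks whether $x_i$ is *irrelevant* to the class, which means that both hold.

**Proposition 2.** *IMO and IIR are tractable under **CD**, **FO**, and **EQ**.*

*Proof.* Compute $\varphi\equiv\exists(Y\cup Z).(\Sigma\mid y_j)$, whose models over $X$ form $S(y_j)$. Monotonicity says that $\varphi\mid\neg x_i$ entails $\varphi\mid x_i$. This holds exactly when their disjunction is equivalent to the latter, that is, when
$$\exists x_i.\varphi\;\equiv\;\varphi\mid x_i .$$
For anti-monotonicity, put $\neg x_i$ on the right. □

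**Distance between two classes (MCH).** Let $D(\gamma,\delta)$ be the least Hamming distance between an instance of $S(\gamma)$ and one of $S(\delta)$, or $+\infty$ if either cell is empty. MCH asks for $1-D(y_k,y_l)/n$.

**Proposition 3.** *If $\mathcal L$ satisfies **CO**, **∧BC**, and **∧DC**, then* P = NP. *If it also satisfies **CD**, then MCH is tractable.*

*Proof.* In a 3-CNF formula, give the occurrences of each variable $v$ distinct names $v_1,v_2,\dots$, and add the constraints $v_s\Leftrightarrow v_{s+1}$. This preserves satisfiability. The clauses are now pairwise variable-disjoint. So are the constraints with $s$ odd, and so are those with $s$ even. Three uses of **∧DC** and two of **∧BC** therefore put the formula in $\mathcal L$, where **CO** decides it. Since 3-SAT is NP-complete (Cook 1971), P = NP.

Deciding $D(y_k,y_l)\le r$ is in NP: guess models of $\Sigma\wedge y_k$ and $\Sigma\wedge y_l$ differing on at most $r$ features, and check them by **CD** and **CO**. It is therefore in P, and we try $r=0,\dots,n$. □

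Splitting occurrences is the classical way to prove hardness for the conjunction of two OBDDs with different variable orders (see Wegener 2000).

Under AKM's full conditions, NP-completeness can be avoided by combining their construction with Lemma 1. As they do, take a copy $\Sigma'\in\mathcal L$ of $\Sigma$ on fresh variables, and form
$$\Sigma\wedge\Sigma'\wedge\bigwedge_i\bigl(u_i\Leftrightarrow(x_i\oplus x'_i)\bigr)$$
by one **∧DC** and two **∧BC**. This representation satisfies (U) when the $x_i$ and the fresh $u_i$ are taken as features. For it, $M_{u_1+\dots+u_n}(y_k\wedge y'_l)$ is the required distance.

### 4.2 Explanation Queries

Fix an instance $\boldsymbol a$ in the class $y_j$.

**Minimum-cardinality and counterfactual explanations (EMC, ECO).** Consider the instances of $y_j$ that have a 1 only where $\boldsymbol a$ does. EMC lists those among them with the fewest ones. ECO lists the instances closest to $\boldsymbol a$ among those in a given class $y_k$ and not in $y_j$.

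**Proposition 4.** *EMC and ECO are tractable under **CD**, **OPT**, and **ME**.*

*Proof.* Apply Lemmas 1(c) and 2. For EMC, take $f=\sum_ix_i$ and $\gamma=y_j\wedge\bigwedge_{i:\,a_i=0}\neg x_i$. For ECO, take $f=d_{\boldsymbol a}$ and $\gamma=y_k\wedge\neg y_j$. □

This also repairs a small omission in the proof of AKM's Proposition 8, which minimizes over the whole class. In Example 1 with $\boldsymbol a=011$, that gives $100$, whereas the only explanation is $011$.

**Prime implicant explanations (DPI).** View $\boldsymbol a$ as a term, and call a subterm *sufficient* if every instance satisfying it is in $y_j$. DPI asks for an inclusion-minimal sufficient subterm.

**Proposition 5.** *DPI is tractable under **CD** and **CO**.*

*Proof.* A subterm $t$ is sufficient exactly when $S(t\wedge\neg y_j)$ is empty, which Lemma 1(b) decides. Start from $\boldsymbol a$, and delete each literal in turn if the term remains sufficient. A refused deletion cannot become possible later, since subterms of an insufficient term are insufficient. □

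Deletion with an inconsistency test appears in Ignatiev, Narodytska, and Marques-Silva (2019). Huang et al. (2021; 2022) apply it to compiled classifiers without forgetting. Proposition 5 transfers their argument to representations satisfying (U).

Propositions 1–5 cover every row of Table 1, so Theorem 1 is proved.

## 5 Discussion

By Proposition 3, no language obeying the three-variable convention meets the conditions of the MCH row unless P = NP. AKM's application to structured circuits is nevertheless correct, but it is not literally an instance of that row. We give a direct proof of it.

A DNNF is an ∧/∨ circuit on literals and constants in which the children of each ∧-gate share no variable. It is a d-DNNF if the children of each ∨-gate are also pairwise inconsistent. A *vtree* is a full binary tree with leaf set $V$, and $V_v$ denotes the set of leaves below its node $v$. A DNNF is *structured* by a given vtree if every ∧-gate has two children whose variables lie, respectively, below the two children of some vtree node.

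**Proposition 6.** *If $\Sigma$ is a structured DNNF, then $D(\gamma,\delta)$ is computable in polynomial time, and MCH, IMO, and IIR are tractable.*

*Proof.* We may assume that $\gamma$ and $\delta$ are consistent. Propagate constants, so that every gate has a variable below it. Let $v$ be a vtree node, and let each of $g,h$ be $\top$ or a gate with variables in $V_v$. Consider a model of $g$ compatible with $\gamma$ and a model of $h$ compatible with $\delta$, both over $V_v$. Let $D_v(g,h)$ be the least number of features on which two such models differ, or $+\infty$ if there is no such pair. We want $D_{\mathrm{root}}(\Sigma,\Sigma)$.

If $v$ is a leaf, try the four pairs of values. Otherwise, let $p,q$ be its children. If $g$ or $h$ is an ∨-gate, take the minimum over the children of that gate.

In the remaining case, write $g\equiv g_p\wedge g_q$ with factors over $V_p$ and $V_q$. If all variables of $g$ lie on one side, the factors are $g$ and $\top$. If not, $g$ is an ∧-gate whose vtree node can only be $v$, and the factors are its children. Split $h$ likewise. The two sides are independent, so
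$$D_v(g,h)=D_p(g_p,h_p)+D_q(g_q,h_q).$$
Each step descends in the circuit or in the vtree, and there are $O(|V|\,|\Sigma|^2)$ values to store. This gives $D$, and hence MCH.

Finally, $y_j$ fails to be monotone in $x_i$ exactly when $D(y_j\wedge\neg x_i,\ \neg y_j\wedge x_i)=1$. Exchanging $x_i$ and $\neg x_i$ tests anti-monotonicity. This gives IMO and IIR. □

The recurrence is a min-plus version of the product construction of Pipatsrisawat and Darwiche (2008).

DNNF satisfies **CD**, **CO**, **ME**, and **OPT**, and d-DNNF satisfies **CD** and **CT** (Darwiche and Marquis 2002; 2004). Hence all fourteen queries are tractable on structured d-DNNF, and determinism is used only for CIN, CAM, MFR, and MCJ. For comparison, AKM derive DPI, IIR, and IMO only for subclasses of d-DNNF whose ∨-gates are decision nodes.

## 6 Conclusion

The table of AKM follows from one evaluation lemma, one backtracking search, and short arguments for DPI, monotonicity, and MCH. The only outside theorem used is the NP-completeness of 3-SAT, and it can be avoided under the original conditions. For MCH, the useful statement is Proposition 6, since the abstract conditions of that row imply P = NP.
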